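# Splitting columns among coupled traces

Claude

*Autonomous unpublished manuscript*

**Abstract** The maximum of a sum of $\ell$ coupled traces over matrices with $k$ orthonormal columns depends on how many columns each trace receives. We determine all functions of the block sizes that arise in this way, when $k$ and $\ell$ are fixed, the order of the matrices is free, and there are no linear terms. Over both the real and the complex numbers, a function arises if and only if it is nowhere below the affine function that agrees with it at the splits giving all columns to one trace. In particular, the maximum need not be concave or unimodal. For three traces whose columns fill the space, we also determine which rhombus inequalities hold for all data. This disproves a conjecture of Danilov and Koshevoy in every order $n\ge4$. As a further consequence, two coupled Rayleigh quotients can have arbitrarily many local maximum values as the order grows.

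**Keywords** Coupled traces · Stiefel manifold · Ky Fan's principle · Discrete concavity · Hives · Local maximizers

**Mathematics Subject Classification** 15A42 · 65K05 · 90C26

## 1 Introduction

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $A_1,\dots,A_\ell\in\mathbb F^{n\times n}$ be Hermitian. We study

$$
F(\boldsymbol k):=\max_{X^{\rm H}X=I_k}\Big\{f(X):=\sum_{j=1}^{\ell}\operatorname{tr}(X_j^{\rm H}A_jX_j)\Big\},\qquad X=[X_1,\dots,X_\ell],\quad X_j\in\mathbb F^{n\times k_j}, \tag{1.1}
$$

as a function of $\boldsymbol k=(k_1,\dots,k_\ell)$. The $k_j$ are nonnegative integers with a fixed sum $k\le n$. We call $\boldsymbol k$ a *split* and $F$ the *profile* of $A_1,\dots,A_\ell$. The $\ell$ splits $k\boldsymbol e_j$ are *pure*, and the others are *mixed*.

Problem (1.1) is the coupled-trace problem of Wang, Zhang and Li [16] without its linear terms, whose dimensions would fix the split. They solve it for a given split through a nonlinear polar decomposition (NPD). In their multi-view learning application, however, the split is a tuning parameter: $k$ columns are divided between a shared subspace and a view-specific one. This raises the question of the present paper. *Which functions of the split are profiles?*

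Two special cases suggest that profiles are concave. If $\ell=2$ and $k=n$, Ky Fan's principle [5] gives

$$
F(r,n-r)=\operatorname{tr}A_2+\sum_{i=1}^r\lambda_i(A_1-A_2),
$$

which is concave in $r$. If the $A_j$ commute, then (1.1) reduces to a transportation problem [2, 7], whose value is concave in its right-hand side $\boldsymbol k$.

The closest earlier work comes from Horn's problem on the eigenvalues of a sum of Hermitian matrices. Danilov and Koshevoy [4] conjectured that the maximum of two coupled traces, on the triangle $k_1+k_2\le n$, is always discretely concave, that is, a *hive* in the sense of Knutson and Tao [11]. Appleby and Whitehead [1] proposed a proof. Lombard [13] identified an obstruction in their argument and studied the construction numerically. We know of no earlier certified counterexample. Other work keeps the split fixed and treats semidefinite relaxations [3, 7], the number of complex critical points [6], or NP-hardness in the presence of a linear term [15].

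Our main result, Theorem 4.1, is that when $n$ is free the only restriction on a profile is

$$
F(\boldsymbol k)\ge\sum_{j=1}^{\ell}\frac{k_j}{k}\,F(k\boldsymbol e_j). \tag{1.2}
$$

Every function satisfying (1.2) is attained exactly, including the cases of equality. Theorem 5.1 treats every fixed order $n$ and decides each inequality in the Danilov–Koshevoy conjecture separately. The conjecture holds for $n\le3$ and fails for all $n\ge4$.

Section 2 proves (1.2). Section 3 introduces a family of bordered problems, and Sect. 4 uses them to prove the converse. Section 5 discusses hives, the choice of the split, and local maximizers. Section 6 concludes.

**Notation.** The columns of an identity matrix are $\boldsymbol e_1,\boldsymbol e_2,\dots$, and eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. We write $\langle U,V\rangle=\operatorname{Re}\operatorname{tr}(U^{\rm H}V)$. The spectral and Frobenius norms are $\|\cdot\|_2$ and $\|\cdot\|_{\rm F}$. Throughout, $k,\ell\ge2$. A feasible $X$ is a KKT point of (1.1) if

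$$
[A_1X_1,\dots,A_\ell X_\ell]=X\Lambda\quad\text{for some }\Lambda=\Lambda^{\rm H}. \tag{1.3}
$$

## 2 A necessary condition

The following bound uses the dimension count behind the Courant–Fischer theorem [9].

**Lemma 2.1** *Suppose that each $j$ occurs $k_j$ times in the sequence $j_1,\dots,j_k$. Then*

$$
F(\boldsymbol k)\ge\sum_{a=1}^k\lambda_a(A_{j_a}). \tag{2.1}
$$

*Consequently, every profile satisfies (1.2).*

*Proof* For $a=1,\dots,k$ in turn, choose a unit vector $x_a$ that is orthogonal to $x_1,\dots,x_{a-1}$ and lies in the span of $a$ leading eigenvectors of $A_{j_a}$. Then $x_a^{\rm H}A_{j_a}x_a\ge\lambda_a(A_{j_a})$. Placing $x_a$ in block $j_a$ gives (2.1).

Now average (2.1) over all admissible sequences. For each $a$, the fraction with $j_a=j$ is $k_j/k$. Since $F(k\boldsymbol e_j)=\sum_{a\le k}\lambda_a(A_j)$, we obtain (1.2). □

## 3 Bordered problems

If all $A_j$ coincide, every orthogonal decomposition of a leading $k$-dimensional eigenspace is optimal. We shall break this tie by a small perturbation and study the second-order term. The idea of designing such a term is borrowed from perturbation gadgets in Hamiltonian complexity [10].

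Let $\mathcal P$ be the set of tuples $P=(P_1,\dots,P_\ell)$ of orthogonal projectors on $\mathbb F^k$ with $\sum_jP_j=I_k$. Then $P_iP_j=0$ for $i\ne j$. The set $\mathcal P$ is the disjoint union of the compact connected manifolds

$$
\mathcal P_{\boldsymbol k}=\{P\in\mathcal P:\operatorname{tr}P_j=k_j\text{ for all }j\}.
$$

Call $P$ *diagonal* if every $P_j$ is diagonal. There are finitely many such points, and each $\mathcal P_{\boldsymbol k}$ contains one. They are the zeros of

$$
\operatorname{off}(P):=\sum_j\sum_{a\ne b}|(P_j)_{ab}|^2 .
$$

A tangent vector at a diagonal $P$ has the form $(\Omega P_j-P_j\Omega)_j$ with $\Omega$ skew-Hermitian, so its diagonal entries vanish. Hence $\operatorname{off}$ has a positive definite Hessian at each of its zeros. Fix a norm on $C^2(\mathcal P)$. Taylor's theorem and compactness give a constant $c_0$ such that

$$
|h(P)|\le c_0\|h\|_{C^2}\operatorname{off}(P)\quad\text{on }\mathcal P \tag{3.1}
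$$

whenever $h$ and its differential vanish at all diagonal points.

### 3.1 The reduced objective

Fix

$$
\delta=\frac1{8\ell},\qquad K=\operatorname{diag}(\mu_1,\dots,\mu_k),\qquad\delta>\mu_1>\dots>\mu_k>0.
$$

A *border of size $N$* consists of positive semidefinite matrices $B_j\in\mathbb R^{N\times N}$ and matrices $Z_j\in\mathbb R^{N\times k}$, $1\le j\le\ell$, such that

$$
Z_i^{\rm T}Z_j\ \text{ is diagonal for all }i,j. \tag{3.2}
$$

For small $\varepsilon>0$, put $C_j=(I_k-\varepsilon^2Z_j^{\rm T}Z_j)^{1/2}$ and define real symmetric matrices of order $k+N$ by

$$
A_j=Y_jKY_j^{\rm T}-W_j^{\rm T}B_jW_j,\qquad
Y_j=\begin{bmatrix}C_j\\ \varepsilon Z_j\end{bmatrix},\qquad
W_j=[-\varepsilon Z_jC_j^{-1},\ I_N]. \tag{3.3}
$$

Denote their profile by $F_\varepsilon$. Since $Y_j^{\rm T}Y_j=I_k$ and $W_jY_j=0$, we have $A_jY_j=Y_jK$, and the other eigenvalues of $A_j$ are nonpositive. Therefore

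$$
F_\varepsilon(k\boldsymbol e_j)=\operatorname{tr}K\quad\text{for all }j. \tag{3.4}
$$

By a polar decomposition of its top $k\times k$ block, every feasible $X$ can be written as

$$
X=TU,\qquad T=\begin{bmatrix}C\\ \varepsilon Z\end{bmatrix},\qquad C=(I_k-\varepsilon^2Z^{\rm H}Z)^{1/2}. \tag{3.5}
$$

Here $U=[U_1,\dots,U_\ell]$ is unitary, $Z\in\mathbb F^{N\times k}$, and $\|\varepsilon Z\|_2\le1$. Conversely, every such pair $(U,Z)$ gives a feasible $X$. With $P_j=U_jU_j^{\rm H}$,

$$
f(X)=\sum_j\operatorname{tr}(T^{\rm H}A_jTP_j)=:\operatorname{tr}K+\varepsilon^2g_\varepsilon(P,Z). \tag{3.6}
$$

Define

$$
E_j=B_jZ_j+Z_jK,\qquad E_P=\sum_jE_jP_j,\qquad\mathscr L_P(Z)=ZK+\sum_jB_jZP_j.
$$

The operator $\mathscr L_P$ is self-adjoint on $\mathbb F^{N\times k}$, and $\langle Z,\mathscr L_P(Z)\rangle\ge\mu_k\|Z\|_{\rm F}^2$.

**Lemma 3.1** *The following statements hold.*

(a) *The function $g_\varepsilon$ extends smoothly to $\varepsilon=0$, jointly in $\varepsilon$, $P$, $Z$ and the entries of the border, and*

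$$
g_0(P,Z)=-\langle Z,\mathscr L_P(Z)\rangle+2\langle E_P,Z\rangle-\sum_j\langle Z_jP_j,E_j\rangle. \tag{3.7}
$$

(b) *For every bounded family of borders of size $N$, there is an $r$ such that $g_\varepsilon(P,Z)<0$ for all small $\varepsilon\ge0$ and all admissible $Z$ with $\|Z\|_{\rm F}\ge r$.*

(c) *If $P^0$ is diagonal and $Z^0=\sum_jZ_jP^0_j$, then $g_\varepsilon$ and its differential vanish at $(P^0,Z^0)$ for all small $\varepsilon\ge0$.*

*Proof* We have the analytic expansions

$$
\begin{aligned}
Y_j^{\rm T}T&=I_k+\varepsilon^2\big(Z_j^{\rm T}Z-\tfrac12Z_j^{\rm T}Z_j-\tfrac12Z^{\rm H}Z\big)+O(\varepsilon^4),\\
W_jT&=\varepsilon(Z-Z_j)+O(\varepsilon^3).
\end{aligned}
$$

Substitution in (3.6) gives the smooth extension, with

$$
g_0=\sum_j\operatorname{Re}\operatorname{tr}\big(K[2Z_j^{\rm T}Z-Z_j^{\rm T}Z_j-Z^{\rm H}Z]P_j\big)-\sum_j\operatorname{tr}\big((Z-Z_j)^{\rm H}B_j(Z-Z_j)P_j\big).
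$$

Collecting terms yields (3.7).

For item (b), note that $Y_j^{\rm T}T$ and $C$ are contractions. Their difference $(C_j-I_k)C+\varepsilon^2Z_j^{\rm T}Z$ has norm $O(\varepsilon^2(1+\|Z\|_{\rm F}))$, uniformly in $Z$ and in the border. Dropping the nonpositive terms containing $B_j$, we get

$$
f(X)\le\operatorname{tr}(CKC)+c\,\varepsilon^2(1+\|Z\|_{\rm F})
$$

for a constant $c$. Thus $g_\varepsilon\le-\mu_k\|Z\|_{\rm F}^2+c(1+\|Z\|_{\rm F})$. This bound passes to $\varepsilon=0$ and proves (b).

For item (c), condition (3.2) makes every $Y_i^{\rm T}Y_j$ diagonal. Hence $T^0=\sum_jY_jP_j^0$ has orthonormal columns. Its top block is diagonal and positive, so $T^0$ is the matrix $T$ belonging to $Z^0$. If $(P_j^0)_{aa}=1$, column $a$ of $T^0$ is an eigenvector of $A_j$ with eigenvalue $\mu_a$. After its columns are sorted into blocks, $T^0$ therefore satisfies (1.3) with diagonal $\Lambda$ and has objective value $\operatorname{tr}K$. This proves (c) for $\varepsilon>0$, and (a) extends it to $\varepsilon=0$. □

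For fixed $P$, the function $g_0$ is maximized at $Z_P=\mathscr L_P^{-1}(E_P)$. We call

$$
\Phi(P):=\max_Zg_0(P,Z)=\langle E_P,\mathscr L_P^{-1}(E_P)\rangle-\sum_j\langle Z_jP_j,E_j\rangle \tag{3.8}
$$

the *reduced objective* of the border. By Lemma 3.1(c), $Z_{P^0}=Z^0$, and $\Phi$ and its differential vanish at every diagonal point.

### 3.2 From the reduced objective to the profile

**Lemma 3.2** *Let a border of fixed size depend continuously on a parameter $t$ in a compact set. Write $\Phi_t$ for its reduced objective and $F_{\varepsilon,t}$ for the profile of (3.3). Fix a split $\boldsymbol k$.*

(a) *As $\varepsilon\to0$, uniformly in $t$,*

$$
\varepsilon^{-2}\big[F_{\varepsilon,t}(\boldsymbol k)-\operatorname{tr}K\big]\longrightarrow\max_{\mathcal P_{\boldsymbol k}}\Phi_t.
$$

(b) *If $\Phi_t\le-\frac12\operatorname{off}$ on $\mathcal P_{\boldsymbol k}$ for all $t$, then for all small $\varepsilon>0$ we have $F_{\varepsilon,t}(\boldsymbol k)=\operatorname{tr}K$ for all $t$.*

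*Proof* By Lemma 3.1(b,c), all maxima in question are attained in the compact set $\mathcal P_{\boldsymbol k}\times\{\|Z\|_{\rm F}\le r\}$. On this set $g_\varepsilon\to g_0$ in $C^2$, uniformly in $t$, by Lemma 3.1(a). Item (a) follows.

Under the hypothesis of (b), completing the square gives

$$
g_0(P,Z)\le-\tfrac12\operatorname{off}(P)-\mu_k\|Z-Z_P\|_{\rm F}^2.
$$

Hence $g_0$ is negative except at the finitely many points $(P^0,Z^0)$, where it vanishes and has a negative definite Hessian. By compactness and $C^2$ convergence, there are coordinate balls about these points, of radius independent of $t$ and of small $\varepsilon$, on which $g_\varepsilon$ is concave. Lemma 3.1(c) gives $g_\varepsilon\le0$ on these balls.

On the rest of the compact set, $g_0$ is bounded above by a negative constant, uniformly in $t$. So $g_\varepsilon<0$ there for small $\varepsilon$. Thus $\max g_\varepsilon=0$. □

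## 4 Characterization of profiles

### 4.1 A linear space of reduced objectives

Let $\mathcal C$ be the set of reduced objectives of all borders. Stacking two borders, by taking direct sums of the $B_j$ and placing the $Z_j$ one above the other, adds their reduced objectives. Replacing each $Z_j$ by $\sqrt t\,Z_j$ multiplies $\Phi$ by $t\ge0$. Both operations preserve (3.2). Thus $\mathcal C$ is a convex cone, and

$$
\mathcal V:=\mathcal C\cap(-\mathcal C)
$$

is a linear space.

The first term of (3.8) is a positive quadratic form, so it is not evident that the sign of a reduced objective can be reversed. The next lemma shows how the orthogonality of the $P_j$ makes this possible.

**Lemma 4.1** *Let $B_j\in\mathbb R^{N\times N}$ be symmetric with $\|B_j-I_N\|_2\le\delta$. For all $x,y\in\mathbb R^N$ and $1\le a\le k$, the space $\mathcal V$ contains*

$$
P\longmapsto\langle x\boldsymbol e_a^{\rm T},\mathscr L_P^{-1}(y\boldsymbol e_a^{\rm T})\rangle-\sum_j(P_j)_{aa}\,x^{\rm T}(B_j+\mu_aI)^{-1}y. \tag{4.1}
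$$

*Proof* Given $\xi=(\xi_1,\dots,\xi_\ell)\in\mathbb R^{N\ell}$, put $Z_j=(B_j+\mu_aI)^{-1}\xi_j\boldsymbol e_a^{\rm T}$. This defines a border with $E_j=\xi_j\boldsymbol e_a^{\rm T}$. Its reduced objective is

$$
\xi^{\rm T}\Gamma_a(P)\xi:=\sum_{i,j}\langle\xi_i\boldsymbol e_a^{\rm T}P_i,\mathscr L_P^{-1}(\xi_j\boldsymbol e_a^{\rm T}P_j)\rangle-\sum_j(P_j)_{aa}\,\xi_j^{\rm T}(B_j+\mu_aI)^{-1}\xi_j, \tag{4.2}
$$

where $\Gamma_a(P)$ is real symmetric, with $N\times N$ blocks $\Gamma_a^{ij}$. By stacking, $\operatorname{tr}(M\Gamma_a)\in\mathcal C$ for every real $M\succeq0$.

We establish two identities. Put

$$
J=\begin{bmatrix}I_N\\ \vdots\\ I_N\end{bmatrix},\qquad
J_a=\begin{bmatrix}B_1+\mu_aI\\ \vdots\\ B_\ell+\mu_aI\end{bmatrix}.
$$

If $\xi=J_az$, then $\sum_j\xi_j\boldsymbol e_a^{\rm T}P_j=\mathscr L_P(z\boldsymbol e_a^{\rm T})$. Both sums in (4.2) then equal $\sum_j(P_j)_{aa}z^{\rm T}(B_j+\mu_aI)z$. Hence

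$$
J_a^{\rm T}\Gamma_aJ_a=0. \tag{4.3}
$$

Next, let $\mathscr R_j$ be the self-adjoint operator $Z\mapsto ZP_j$. The matrices $\boldsymbol e_s\boldsymbol e_a^{\rm T}$ form an orthonormal basis of $\mathbb F^{N\times k}$ over $\mathbb F$. For $i\ne j$ we have $\mathscr R_j\mathscr R_i=0$, and so

$$
\sum_{a=1}^k\operatorname{tr}\Gamma_a^{ij}=\operatorname{Re}\operatorname{tr}(\mathscr R_i\mathscr L_P^{-1}\mathscr R_j)=0. \tag{4.4}
$$

Set $M_a=I_{N\ell}-JJ^{\rm T}+J_aJ_a^{\rm T}$. The diagonal blocks of $I_{N\ell}-JJ^{\rm T}$ are zero, and its other blocks are $-I_N$. By (4.3) and (4.4),

$$
\sum_{a=1}^k\operatorname{tr}\big(M_a\Gamma_a(P)\big)=0\quad\text{for all }P\in\mathcal P. \tag{4.5}
$$

Since $\|J\|_2=\sqrt\ell$ and $\|J_a-J\|_2\le2\delta\sqrt\ell$, we have $\|M_a-I\|_2\le\ell(4\delta+4\delta^2)<1$. Thus every $M_a$ is positive definite. For large $c$, (4.5) now gives

$$
-\xi^{\rm T}\Gamma_a\xi=\operatorname{tr}\big((cM_a-\xi\xi^{\rm T})\Gamma_a\big)+c\sum_{b\ne a}\operatorname{tr}(M_b\Gamma_b)\in\mathcal C.
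$$

So $\xi^{\rm T}\Gamma_a\xi\in\mathcal V$ for every $\xi$. By polarization, $\mathcal V$ contains $(Jx)^{\rm T}\Gamma_a(Jy)$, which is (4.1). □

Let $\overline{\mathcal V}$ be the closure of $\mathcal V$ in $C^2(\mathcal P)$. Its elements vanish, with their differentials, at all diagonal points. We extract products from the resolvent in (4.1), as in the usual linearization of noncommutative polynomials [8].

**Lemma 4.2** *Let $a_0,a_1,\dots,a_m$ be a nonconstant sequence in $\{1,\dots,k\}$ with $a_m=a_0$, and let $j_1,\dots,j_m\in\{1,\dots,\ell\}$. Then $\overline{\mathcal V}$ contains*

$$
P\longmapsto\operatorname{Re}\prod_{s=1}^m(P_{j_s})_{a_{s-1}a_s}. \tag{4.6}
$$

*Proof* Let $u_0,\dots,u_m$ be the standard basis of $\mathbb R^{m+1}$. For $|\beta_s-1|<\delta$ and small $\eta$, apply Lemma 4.1 with $a=a_0$, $x=u_m$, $y=u_0$ and

$$
B_j=\operatorname{diag}(\beta_0,\dots,\beta_m)-\eta\sum_{s:\,j_s=j}(u_{s-1}u_s^{\rm T}+u_su_{s-1}^{\rm T}).
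$$

Expand the inverses in (4.1) in powers of $\eta$. Each factor $\eta$ changes the row index by one. So the coefficients below order $m$ vanish, and only the path $0,1,\dots,m$ contributes at order $m$. With $G_s=(K+\beta_sI)^{-1}$, the coefficient of $\eta^m$ is

$$
\operatorname{Re}\big(\boldsymbol e_a^{\rm T}G_0P_{j_1}G_1\cdots P_{j_m}G_m\boldsymbol e_a\big)-\chi\,(P_{j_1})_{aa}\prod_{s=0}^m(G_s)_{aa}, \tag{4.7}
$$

where $\chi=1$ if $j_1=\dots=j_m$ and $\chi=0$ otherwise. Dividing (4.1) by $\eta^m$ and letting $\eta\to0$ shows that (4.7) belongs to $\overline{\mathcal V}$.

Because the $\mu_a$ are distinct, the matrices $(K+\beta I)^{-1}$ with $|\beta-1|<\delta$ span all real diagonal matrices. Expression (4.7) is linear in each $G_s$, so we may substitute $G_s=\boldsymbol e_{a_s}\boldsymbol e_{a_s}^{\rm T}$. The first term becomes (4.6). The second vanishes because the sequence is nonconstant. □

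Let $1_{\boldsymbol k}$ be the indicator function of $\mathcal P_{\boldsymbol k}$, and define

$$
\omega(P):=\prod_{a=2}^k\ \sum_{j=1}^\ell|(P_j)_{1a}|^2.
$$

**Lemma 4.3** *The space $\overline{\mathcal V}$ contains $\operatorname{off}$, every power $\omega^d$ with $d\ge1$, and every product $\omega1_{\boldsymbol k}$. If $\boldsymbol k$ is mixed, then $\max_{\mathcal P_{\boldsymbol k}}\omega>0$.*

*Proof* Regard the product in (4.6) as taken along a closed walk. The terms of $\operatorname{off}$ come from the walks $a,b,a$. The terms of $\omega$ come from the walk $1,2,1,3,\dots,1,k,1$, and those of $\omega^d$ from its repetitions.

This walk visits every index, so any number of factors $(P_j)_{aa}$ can be inserted as loops. Thus $\overline{\mathcal V}$ contains $\omega$ times any real polynomial in $\operatorname{tr}P_1,\dots,\operatorname{tr}P_\ell$. By interpolation on the finite set of splits, $1_{\boldsymbol k}$ is such a polynomial.

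If $\boldsymbol k$ is mixed, some $j$ has $0<k_j<k$. Let $v=k^{-1/2}(1,\dots,1)^{\rm T}$, and take $P_j=vv^{\rm T}+Q$, where $Q$ is a projector of rank $k_j-1$ annihilating $\boldsymbol e_1$ and $v$. Then $(P_j)_{1a}=1/k$ for all $a$. Any completion of $P_j$ to a point of $\mathcal P_{\boldsymbol k}$ has $\omega>0$. □

### 4.2 The main theorem

We use the Poincaré–Miranda theorem [12]: a continuous map $H:[0,1]^d\to\mathbb R^d$ has a zero if, for each $i$, $H_i\le0$ on the face $t_i=0$ and $H_i\ge0$ on the face $t_i=1$.

**Theorem 4.1** *Let $k,\ell\ge2$ and $\mathbb F\in\{\mathbb R,\mathbb C\}$. There is an integer $n_0=n_0(k,\ell)$ such that the following are equivalent for every real function $\phi$ on the splits of $k$ into $\ell$ parts.*

(a) *$\phi$ is the profile of some Hermitian matrices $A_1,\dots,A_\ell$ of some order $n\ge k$.*

(b) *$\phi(\boldsymbol k)\ge\sum_j(k_j/k)\,\phi(k\boldsymbol e_j)$ for every split $\boldsymbol k$.*

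(c) *For every $n\ge n_0$, $\phi$ is the profile over $\mathbb F$ of some real symmetric matrices of order $n$.*

*Proof* Clearly (c) implies (a), and (a) implies (b) by Lemma 2.1. Assume (b), and write

$$
\phi(\boldsymbol k)=\sum_j\frac{k_j}{k}\phi(k\boldsymbol e_j)+\gamma\,\psi(\boldsymbol k),\qquad\gamma>0,\quad0\le\psi\le1.
$$

The function $\psi$ vanishes at the pure splits.

We first construct a family of borders that does not depend on $\phi$. By Lemma 4.3, there is a constant $c$ such that

$$
\max_{\mathcal P_{\boldsymbol k}}(c\,\omega-\operatorname{off})\ge3\quad\text{for every mixed }\boldsymbol k.
$$

Choose $\Psi_0\in\mathcal V$ close to $-\operatorname{off}$ in $C^2$. For each mixed $\boldsymbol k$, choose $\Psi_{\boldsymbol k}\in\mathcal V$ close to $c\,\omega1_{\boldsymbol k}$. Let $t=(t_{\boldsymbol k})$ range over the unit cube indexed by the mixed splits. By scaling and stacking,

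$$
\Phi_t:=\Psi_0+\sum_{\boldsymbol k}t_{\boldsymbol k}\Psi_{\boldsymbol k}
$$

is the reduced objective of a border that has a fixed size $N_0$ and depends continuously on $t$. By (3.1), sufficiently close approximations ensure that

$$
\big|\Phi_t-(t_{\boldsymbol k}\,c\,\omega-\operatorname{off})\big|\le\min\{1,\tfrac12\operatorname{off}\}\quad\text{on }\mathcal P_{\boldsymbol k} \tag{4.8}
$$

for all $t$ and all mixed $\boldsymbol k$. Take $n_0\ge k+N_0$ for both fields. Stacking a further border with $B_j=I$ and $Z_j=0$ produces any order $n\ge n_0$ without changing $\Phi_t$.

On the face $t_{\boldsymbol k}=0$, (4.8) gives $\Phi_t\le-\frac12\operatorname{off}$ on $\mathcal P_{\boldsymbol k}$. On the face $t_{\boldsymbol k}=1$, it gives $\max_{\mathcal P_{\boldsymbol k}}\Phi_t\ge2$. Apply Lemma 3.2 to each of these finitely many faces. We obtain one $\varepsilon>0$ for which the continuous functions

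$$
H_{\boldsymbol k}(t):=\varepsilon^{-2}\big[F_{\varepsilon,t}(\boldsymbol k)-\operatorname{tr}K\big]
$$

satisfy $H_{\boldsymbol k}=0$ when $t_{\boldsymbol k}=0$, and $H_{\boldsymbol k}\ge1$ when $t_{\boldsymbol k}=1$.

The Poincaré–Miranda theorem, applied to $H-\psi$, gives a $t$ with $H_{\boldsymbol k}(t)=\psi(\boldsymbol k)$ for every mixed split. Together with (3.4), this shows that the corresponding matrices $A_j$ of (3.3) have profile $\operatorname{tr}K+\varepsilon^2\psi$. The matrices

$$
\frac{\gamma}{\varepsilon^2}\Big(A_j-\frac{\operatorname{tr}K}{k}I_n\Big)+\frac{\phi(k\boldsymbol e_j)}{k}I_n
$$

therefore have profile $\phi$. □

**Remark 4.1** (i) The normalization $A_j\succeq0$ used in [16] can be restored by adding a common multiple of $I_n$ to all $A_j$. This adds a constant to the profile.

(ii) The matrices (3.3) all have the same $k$ largest eigenvalues. The entire departure of their profile from a constant is thus invisible to the bound (2.1).

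(iii) Diminishing returns also fails when one block grows and the other stays fixed. If $\widetilde F$ denotes the maximum (1.1) for the pair $(A_1-A_2,-A_2)$, then

$$
\widetilde F(r,n-k)=F(r,k-r)-\operatorname{tr}A_2.
$$

For $n\ge n_0(k,2)$, the left side can therefore be any sequence in $r=0,\dots,k$ lying on or above its chord.

## 5 Applications

### 5.1 The Danilov–Koshevoy conjecture

Take $\ell=3$ and $k=n$. Subtracting a common Hermitian matrix from $A_1,A_2,A_3$ changes $F$ only by a constant. We may thus assume $A_3=0$, and $F$ is then the maximum of two coupled traces on the triangle $k_1+k_2\le n$.

For $A_1=A+B$ and $A_2=A$, the increments of $F$ along the sides of this triangle are the eigenvalues of $A$, $B$ and $A+B$. The conjecture of [4] asserts that $F$ satisfies all the *rhombus inequalities*

$$
F(\boldsymbol\nu+\boldsymbol e_a+\boldsymbol e_b)+F(\boldsymbol\nu+\boldsymbol e_a+\boldsymbol e_c)\ \ge\ F(\boldsymbol\nu+2\boldsymbol e_a)+F(\boldsymbol\nu+\boldsymbol e_b+\boldsymbol e_c), \tag{5.1}
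$$

where $\{a,b,c\}=\{1,2,3\}$ and $\boldsymbol\nu$ is a split of $n-2$.

Adding (5.1) to its version with $a$ and $b$ interchanged gives concavity along the lines on which $k_c$ is constant. So Theorem 4.1, with $\ell=2$ and $k=3$, already disproves the conjecture for large $n$. The following example does so in the smallest possible order, independently of Sects. 3 and 4.

**Example 5.1** Let $A_3=0$ and

$$
A_1=\begin{bmatrix}5&1&4&0\\1&6&1&0\\4&1&-3&0\\0&0&0&-2\end{bmatrix},\qquad
A_2=\begin{bmatrix}4&1&4&0\\1&6&1&1\\4&1&4&0\\0&1&0&0\end{bmatrix}.
$$

We claim that, over either field,

$$
F(1,2,1)+F(1,1,2)<F(2,1,1)+F(0,2,2). \tag{5.2}
$$

Put $y=(1,1,1,0)^{\rm T}$ and $\widehat A=A_2+\frac12\boldsymbol e_1\boldsymbol e_1^{\rm T}$. For every $x\in\mathbb F^4$,

$$
\begin{aligned}
x^{\rm H}(yy^{\rm T}+5I-A_1)x&=|x_1-3x_3|^2+7|x_4|^2,\\
x^{\rm H}(yy^{\rm T}+6I-A_2)x&=3|x_1-x_3|^2+|x_2-x_4|^2+5|x_4|^2,\\
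x^{\rm H}(\widehat A+\tfrac12I-A_1)x&=\tfrac12|x_2+2x_4|^2+\tfrac{15}2|x_3|^2+\tfrac12|x_4|^2.
\end{aligned}
$$

The first two identities and Bessel's inequality give

$$
F(1,1,2)\le5+6+y^{\rm T}y=14.
$$

The third identity, $A_2\preceq\widehat A$, and Ky Fan's principle give

$$
F(1,2,1)\le\tfrac12+\operatorname{tr}\widehat A-\lambda_4(\widehat A)=15-\lambda_4(\widehat A).
$$

In the other direction, $X=I_4$ gives $F(2,1,1)\ge5+6+4=15$. The matrix $A_2$ is singular, since its first and third rows agree. It has a negative eigenvalue, since its principal minor on the indices $2,4$ is negative. Hence $\lambda_4(A_2)<0$ and $\lambda_3(A_2)\le0$, so that

$$
F(0,2,2)=14-\lambda_3(A_2)-\lambda_4(A_2)\ge14-\lambda_4(A_2).
$$

It remains to show $\lambda_4(\widehat A)>\lambda_4(A_2)$. Otherwise $A_2$ would have an eigenvector $v$ for $\lambda_4(A_2)\ne0$ with $v_1=0$. Rows 1 and 3 of the eigenvalue equation give $v_3=0$. Row 1 then gives $v_2=0$, and row 4 gives $v_4=0$. This contradiction proves (5.2).

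**Theorem 5.1** *Fix $\mathbb F$, an order $n\ge2$, a split $\boldsymbol\nu$ of $n-2$, and $\{a,b,c\}=\{1,2,3\}$. Inequality (5.1) holds for all Hermitian $A_1,A_2,A_3$ of order $n$ if and only if $\nu_b\nu_c=0$. In particular, the Danilov–Koshevoy conjecture holds in order $n$ if and only if $n\le3$.*

*Proof* Suppose $\nu_c=0$; the case $\nu_b=0$ is symmetric. Subtract $A_b$ from all three matrices, so that $A_b=0$, and put $p=\nu_a$. By Ky Fan's principle,

$$
F(\boldsymbol\nu+2\boldsymbol e_a)-F(\boldsymbol\nu+\boldsymbol e_a+\boldsymbol e_b)=\lambda_{p+2}(A_a).
$$

Let $z$ be the single column of block $c$ in a maximizer for $\boldsymbol\nu+\boldsymbol e_b+\boldsymbol e_c$, and let $\widetilde A$ be the compression of $A_a$ to $z^\perp$. That maximum equals $z^{\rm H}A_cz+\sum_{i\le p}\lambda_i(\widetilde A)$. Keeping $z$ and enlarging block $a$ by one column gives

$$
F(\boldsymbol\nu+\boldsymbol e_a+\boldsymbol e_c)-F(\boldsymbol\nu+\boldsymbol e_b+\boldsymbol e_c)\ge\lambda_{p+1}(\widetilde A)\ge\lambda_{p+2}(A_a),
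$$

by Cauchy interlacing [9]. This proves (5.1).

Now suppose $\nu_b,\nu_c\ge1$. After relabeling, Example 5.1 covers $\boldsymbol\nu=\boldsymbol e_b+\boldsymbol e_c$. It suffices to turn a counterexample for $\boldsymbol\nu$ into one for $\boldsymbol\nu+\boldsymbol e_i$, for any $i$.

Replace $A_i$ by $\operatorname{diag}(A_i,0)$ and each other $A_j$ by $\operatorname{diag}(A_j,-L)$. Call the new profile $F^{(L)}$. Assigning the new coordinate vector to block $i$ shows that $F^{(L)}(\boldsymbol k+\boldsymbol e_i)\ge F(\boldsymbol k)$. At a maximizer for $\boldsymbol k+\boldsymbol e_i$, the nonnegative penalty

$$
L\sum_{j\ne i}\|X_j^{\rm H}\boldsymbol e_{n+1}\|_2^2
$$

is therefore bounded as $L\to\infty$. At every limit point of these maximizers, $\boldsymbol e_{n+1}$ lies in the range of $X_i$, so the objective without the penalty is at most $F(\boldsymbol k)$. Hence $F^{(L)}(\boldsymbol k+\boldsymbol e_i)\to F(\boldsymbol k)$, and a strict violation persists for large $L$.

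Finally, $\nu_b,\nu_c\ge1$ is possible exactly when $n\ge4$. □

Thus, of the $3\binom n2$ conjectured inequalities, exactly $3(2n-3)$ hold for all data. They are those whose rhombus has a side on the boundary of the triangle.

### 5.2 Choosing the split, and local maximizers

With a single view, the general partially shared subspace model [16, (5.6)] is problem (1.1) with $\ell=2$. Apply Theorem 4.1 to the indicator function of any nonempty set of mixed splits. For suitable data, that set is exactly the set of splits with the largest objective value. A search over splits that relies on unimodality therefore needs further assumptions on the data.

The construction also gives information about a fixed split. In [16, Tables 1, 4 and 7], different solvers stop at different objective values. For one column there are at most two local maximum values, even with a linear term, by a theorem of Martínez [14]. No such bound survives the coupling of two columns.

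**Theorem 5.2** *Fix $\mathbb F$ and a mixed split $\boldsymbol k$, for example $(1,1)$. For every $m$, there are an order $n$ and real positive semidefinite $A_1,\dots,A_\ell$ for which (1.1) has local maximizers with $m$ distinct objective values.*

*Proof* By Lemma 4.3 and connectedness, $\omega(\mathcal P_{\boldsymbol k})=[0,\omega_*]$ with $\omega_*>0$. Choose disjoint closed intervals $S_1,\dots,S_m$ of positive length in $(0,\omega_*)$. Let $h$ be a continuous function that vanishes outside their interiors and has maximum $s$ on $S_s$. Approximate $h$ uniformly by polynomials without constant term. Lemma 4.3 then provides a border with $|\Phi-h\circ\omega|<1/8$ on $\mathcal P_{\boldsymbol k}$.

Take $r$ as in Lemma 3.1(b), and larger than every $\|Z_P\|_{\rm F}$. Take $\varepsilon<1/r$ so small that $|g_\varepsilon-g_0|<1/8$ for $\|Z\|_{\rm F}\le r$. On the compact set

$$
\{(P,Z):P\in\mathcal P_{\boldsymbol k},\ \omega(P)\in S_s,\ \|Z\|_{\rm F}\le r\},
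$$

the maximum of $g_\varepsilon$ is within $1/4$ of $s$. Where $\omega(P)$ is an endpoint of $S_s$, or $\|Z\|_{\rm F}=r$, we have $g_\varepsilon<1/4$. So the maximum is attained at a local maximizer of $g_\varepsilon$.

Near the corresponding $X$, the top block in (3.5) is invertible, and $(P,Z)$ depends continuously on $X$. By (3.6), $X$ is a local maximizer of $f$. The values obtained for $s=1,\dots,m$ are distinct. A common shift makes all $A_j$ positive semidefinite. □

These points also satisfy the necessary conditions for a global maximizer in [16, Theorem 2.1], which here reduce to (1.3) with $\Lambda\succeq0$. Indeed, choose a unit vector $w$ orthogonal to the columns of $X$. For the tangent direction $\Delta=wv^{\rm H}$, the second-order condition gives

$$
v^{\rm H}\Lambda v\ge\sum_j\operatorname{tr}(\Delta_j^{\rm H}A_j\Delta_j)\ge0.
$$

Each of them therefore solves the NPD.

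## 6 Concluding remarks

For fixed $k$ and $\ell$ and all sufficiently large $n$, the profiles of coupled traces form exactly the polyhedral cone (1.2). In each fixed order, the only rhombus inequalities valid for all data are the boundary ones, which follow from interlacing.

We have not estimated $n_0(k,\ell)$, and the irregularities that we construct may be small compared with the norms of the data. Some limitation of this kind is unavoidable. For real $A_j\succeq0$, consider the semidefinite relaxation

$$
\max\Big\{\sum_j\operatorname{tr}(A_jM_j):M_j\succeq0,\ \sum_jM_j\preceq I_n,\ \operatorname{tr}M_j=k_j\Big\}.
$$

Its value is concave in $\boldsymbol k$ and lies between $F(\boldsymbol k)$ and $3F(\boldsymbol k)$ by [3, Theorem 3]. The least admissible $n_0$, and the largest relative distance of a profile from its concave envelope, remain to be determined.

## References

1. Appleby, G., Whitehead, T.: Honeycombs from Hermitian matrix pairs, with interpretations of path operators and $SL_n$ crystals. In: FPSAC 2014, Discrete Math. Theor. Comput. Sci. Proc. (2014)
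2. Bolla, M., Michaletzky, G., Tusnády, G., Ziermann, M.: Extrema of sums of heterogeneous quadratic forms. Linear Algebra Appl. **269**, 331–365 (1998)
3. Cory-Wright, R., Pauphilet, J.: Improved approximation algorithms for orthogonally constrained problems using semidefinite optimization. arXiv:2501.02942
4. Danilov, V.I., Koshevoy, G.A.: Discrete convexity and Hermitian matrices. Proc. Steklov Inst. Math. **241**, 58–78 (2003)
5. Fan, K.: On a theorem of Weyl concerning eigenvalues of linear transformations. I. Proc. Natl. Acad. Sci. USA **35**, 652–655 (1949)
6. Friedman, H., Hoşten, S.: Grassmann and flag varieties in linear algebra, optimization, and statistics: an algebraic perspective. arXiv:2505.15969
7. Gilman, K., Burer, S., Balzano, L.: A semidefinite relaxation for sums of heterogeneous quadratic forms on the Stiefel manifold. arXiv:2205.13653
8. Haagerup, U., Thorbjørnsen, S.: A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group. Ann. Math. **162**, 711–775 (2005)
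9. Horn, R.A., Johnson, C.R.: Matrix Analysis, 2nd edn. Cambridge University Press, New York (2013)
10. Kempe, J., Kitaev, A., Regev, O.: The complexity of the local Hamiltonian problem. SIAM J. Comput. **35**, 1070–1097 (2006)
11. Knutson, A., Tao, T.: The honeycomb model of $GL_n(\mathbb C)$ tensor products I: proof of the saturation conjecture. J. Am. Math. Soc. **12**, 1055–1090 (1999)
12. Kulpa, W.: The Poincaré–Miranda theorem. Am. Math. Mon. **104**, 545–550 (1997)
13. Lombard, J.: Honey from the hives: a theoretical and computational exploration of combinatorial hives. Exp. Math. **29** (2020)
14. Martínez, J.M.: Local minimizers of quadratic functions on Euclidean balls and spheres. SIAM J. Optim. **4**, 159–176 (1994)
15. Shu, K.: The unbalanced Procrustes problem is NP-hard. arXiv:2612.01913
16. Wang, L., Zhang, L.-H., Li, R.-C.: Maximizing sum of coupled traces with applications. Numer. Math. **152**, 587–629 (2022)
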